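Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Short Proof of Henrion's Theorem on Constraint Qualifications

**Abstract.** Consider a subset of $\mathbb{R}^n$ defined by finitely many $C^1$ equations and inequalities which satisfy the Mangasarian–Fromovitz constraint qualification at every feasible point. Henrion proved that, among the feasible points with an active inequality, those near which the set has a description satisfying the linear independence constraint qualification form an open and dense subset. We derive this theorem from one application of the inverse function theorem and one of the intermediate value theorem. No epigraph representation, induction, or distinction of cases is needed.

**Key Words.** Nonlinear optimization, constraint qualifications, redundant constraints, active index sets.

## 1. Introduction

The linear independence constraint qualification (LICQ) implies the Mangasarian–Fromovitz constraint qualification (MFCQ, Ref. 1). Henrion (Ref. 2, Theorem 2.1) found a partial converse. If a finite $C^1$ system satisfies MFCQ at all feasible points, then LICQ can be recovered, by a local change of description, on an open and dense subset of the feasible points with an active inequality.

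The proof in Ref. 2, the only one known to us, has two stages. First, all active inequalities are brought simultaneously into epigraph form. Even for a finite system, this takes coordinates adapted to the MFCQ direction, an implicit function for each active constraint, and a monotonicity argument. Second, these implicit functions are compared in an induction, with two cases, on the number of active constraints. Systems with $n-1$ or $n$ equations are treated separately. The second stage could be shortened by the known fact that a continuous selection of finitely many $C^1$ functions agrees locally with one of them on an open and dense set (see Ref. 3, Chapter 4), but this still requires the first stage.

The proof given here does without the first stage. We take a point at which the number of active inequalities is positive and locally as small as possible, and we use just one active inequality, together with the equations, as coordinates. A line segment in these coordinates then shows that all other inequalities are locally redundant.

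The ingredients have precedents. The minimal choice is the extremal form of Henrion's induction, and the observation that a single inequality suffices is also his. Joining a strictly feasible point to an infeasible one is the standard way to identify the facets of a polyhedron (Ref. 4, Chapter 8). The closest nonlinear argument that we know is due to Pokorný, Rataj, and Zajíček (Ref. 5, Section 6). Working with a different class of sets, they cover the boundary by finitely many hypersurfaces, select one that contains a relatively open piece of it, and apply connectedness on each side. For the deletion of redundant constraints in connection with other constraint qualifications, see Ref. 6. No result of these works is used in the proofs below.

## 2. Results

Let $h=(h_1,\dots,h_p)$ and $g_1,\dots,g_s$ be of class $C^1$ on $\mathbb{R}^n$, where $p\ge 0$ and $s\ge 1$. Put $m:=\min_i g_i$, a continuous function. The feasible set, and the set of feasible points with an active inequality, are

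$$M=\{z \mid h(z)=0,\ m(z)\ge 0\},\qquad M^0=\{z \mid h(z)=0,\ m(z)=0\}. \tag{1}$$

For $z\in M$, write $I(z):=\{i \mid g_i(z)=0\}$.

**Definition 2.1.** LICQ holds at $z\in M$ if the gradients $Dh_j(z)$, $1\le j\le p$, and $Dg_i(z)$, $i\in I(z)$, are linearly independent.

**Definition 2.2.** MFCQ holds at $z\in M$ if $Dh_1(z),\dots,Dh_p(z)$ are linearly independent and some $\xi\in\mathbb{R}^n$ satisfies $Dh(z)\xi=0$ and $Dg_i(z)\xi>0$ for all $i\in I(z)$.

As in Ref. 2, let $A$ be the set of all $z^*\in M^0$ for which there are an open neighborhood $U$ and functions $g_1^*,\dots,g_k^*\in C^1(U,\mathbb{R})$ such that

$$M\cap U=\{z\in U \mid h(z)=0,\ g_l^*(z)\ge 0,\ l=1,\dots,k\} \tag{2}$$

and the system in (2) satisfies LICQ at $z^*$. The following lemma gives a sufficient condition for membership in $A$.

**Lemma 2.1.** Let MFCQ hold at $z^*\in M^0$. Suppose that some $g_r$ vanishes on $M^0\cap V$, where $V$ is an open neighborhood of $z^*$. Then $z^*$ has an open neighborhood $U$ with

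$$M\cap U=\{z\in U \mid h(z)=0,\ g_r(z)\ge 0\}, \tag{3}$$

and this system satisfies LICQ at $z^*$. In particular, $z^*\in A$.

**Proof.** Take $\xi$ from Definition 2.2. It is orthogonal to the independent gradients $Dh_j(z^*)$ but not to $Dg_r(z^*)$, since $r\in I(z^*)$. Hence these $p+1$ gradients are independent, which is the asserted LICQ. Append $n-p-1\ge 0$ linear functions to $(h,g_r)$ to obtain a map $\psi:\mathbb{R}^n\to\mathbb{R}^n$ with $D\psi(z^*)$ nonsingular. By the inverse function theorem, $\psi$ is a $C^1$-diffeomorphism of an open neighborhood $U\subseteq V$ of $z^*$ onto an open ball.

The curve

$$z(t):=\psi^{-1}\big(\psi(z^*)+tD\psi(z^*)\xi\big) \tag{4}$$

satisfies $z(0)=z^*$, $z'(0)=\xi$, and $h(z(t))=tDh(z^*)\xi=0$. At $t=0$, each function $g_i(z(t))$ is either positive, or zero with positive derivative. Thus, for small $t>0$, the point $a:=z(t)\in U$ satisfies $h(a)=0$ and $m(a)>0$.

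The inclusion $\subseteq$ in (3) is trivial. If the other inclusion fails, there is $b\in U$ with $h(b)=0$, $g_r(b)\ge 0$, and $m(b)<0$. As $\psi(U)$ is convex, the intermediate value theorem gives a point

$$c=\psi^{-1}\big((1-\tau)\psi(a)+\tau\psi(b)\big),\qquad 0<\tau<1,$$

with $m(c)=0$. Since $h$ and $g_r$ are components of $\psi$,

$$h(c)=0,\qquad g_r(c)=(1-\tau)g_r(a)+\tau g_r(b)>0.$$

So $c$ is a point of $M^0\cap V$ at which $g_r$ does not vanish, a contradiction. □

**Theorem 2.1** (Henrion, Ref. 2). Suppose that every point of $M$ satisfies MFCQ. Then $A$ is a relatively open and dense subset of $M^0$.

**Proof.** Let $z^*\in A$, with description (2). At feasible points close to $z^*$, the active constraints of (2) are among those active at $z^*$, and the gradients that are independent at $z^*$ remain so. Hence (2) satisfies LICQ at all these points, and $A$ is open in $M^0$.

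For density, let $W\subseteq\mathbb{R}^n$ be an open set meeting $M^0$. Choose $z^*\in M^0\cap W$ with the fewest active inequalities, and consider its open neighborhood

$$V:=\{z\in W \mid g_i(z)>0 \text{ for all } i\notin I(z^*)\}.$$

Every $z\in M^0\cap V$ satisfies $I(z)\subseteq I(z^*)$, hence $I(z)=I(z^*)$ by minimality. Lemma 2.1 therefore applies with any $r\in I(z^*)$, and $z^*\in A\cap W$. □

## 3. Concluding Remarks

The proof covers every number $p$ of equations, and on an open and dense subset of $M^0$ it describes $M$ by the original equations and one of the original inequalities. The openness argument also shows that $A$ is unchanged if LICQ is required on all of $M\cap U$ in (2). The epigraph representation of Ref. 2, which has other uses, is neither used nor reproved here.

Henrion points out that his induction is not available for infinitely many inequalities. We close with two remarks on this case; Theorem 2.1 does not depend on them. Let $K\subset\mathbb{R}^d$ be nonempty and compact, let $g\in C^1(\mathbb{R}^d\times\mathbb{R}^n,\mathbb{R})$, and define $M$, $M^0$, and $A$ by (1) and (2), now with the continuous function

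$$m(z):=\min_{x\in K}g(x,z).$$

Assume that Definition 2.2 is satisfied at every feasible point, with the functions $g(x,\cdot)$, $x\in K$, in place of the $g_i$. This is the extended MFCQ of Ref. 2, Definition 2.3.

**Remark 3.1.** If $K$ is countable, then $A$ is again open and dense in $M^0$.

Indeed, the proof of Lemma 2.1 used finiteness only to obtain $m(z(t))>0$ along the curve (4) for small $t>0$. If this failed, there would be $t_k\downarrow 0$ and points $x_k\in K$ converging to some $x\in K$ with

$$g(x_k,z(t_k))\le 0\le g(x_k,z^*).$$

In the limit, $g(x,z^*)=0$ and, by the mean value theorem, $D_zg(x,z^*)\xi\le 0$. This contradicts the choice of $\xi$, so the lemma holds for every compact $K$.

Now let $W$ be an open set meeting $M^0$. The locally compact space $M^0\cap W$ is covered by the countably many closed sets $\{z\mid g(x,z)=0\}$, $x\in K$. By Baire's theorem, one of them contains a nonempty relatively open subset of $M^0\cap W$, and by the lemma this subset lies in $A$. Openness follows as before.

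**Remark 3.2.** Countability cannot be dropped. Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$, take $n=d=2$ and $p=0$, and put

$$K:=\Big\{\sum_{k\ge1}2^{-k}\sigma_k\,(1,q_k)\ \Big|\ \sigma_k=\pm1\Big\},\qquad g(x,z):=z_2-x_1z_1+x_2.$$

The set $K$ is compact, being a continuous image of $\{-1,1\}^{\mathbb{N}}$, and the extended MFCQ holds with $\xi=(0,1)$. Here $M$ is the epigraph, and $M^0$ the graph, of the convex function

$$z_1\mapsto\max_{x\in K}(x_1z_1-x_2)=\sum_{k\ge1}2^{-k}|z_1-q_k|.$$

This graph has a corner above every $q_k$. We now count corners, as in Ref. 2, Example 2.1. Near a point of $A$, the inverse function theorem makes $M$ diffeomorphic to a half-plane or a quadrant, so some neighborhood of that point contains at most one corner. Hence $A$ contains no point with $0<z_1<1$ and is not dense in $M^0$.
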